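\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}

\begin{document}

\begin{center}
\Large\bf On the consistency of a self-training algorithm
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Self-training classifies a large unlabelled sample from a few labelled points by reusing its own predictions as data. Cholaquidis, Fraiman and Sued introduced an algorithm of this kind whose error rate converges almost surely to the Bayes risk, with a fixed training sample, when a valley of the density separates the classes.

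A short proof of their theorem is given. It consists of one deterministic induction and the law of large numbers, and it dispenses with two of the original hypotheses. The original proof also uses a condition missing from its statement: the interiors of the two Bayes regions must together have probability one. An example shows that the theorem fails without this condition, and our result is a bound that is valid whether or not it holds.
\end{abstract}

\textit{Semi-supervised learning; Self-training; Valley condition; Consistency.}

\section{Introduction}\label{sec:intro}

Training a classifier on its own output is an idea as old as \citet{scudder}, and it became widely used after \citet{yarowsky}. What unlabelled data can contribute depends on how the distribution of the features is tied to the labels. \citet{castelli} studied this question for identifiable mixtures, and \citet{rigollet} under the cluster assumption. For a graph method, \citet{calder} obtained consistency from a clusterability condition on the density.

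\citet{cfs}, hereafter CFS, keep the training sample fixed and let only the unlabelled sample grow. Their algorithm repeatedly labels the point whose labelled neighbours agree the most, and it breaks ties in favour of the point with most sample points around it. Their Theorem~1 states that the proportion of errors tends almost surely to the Bayes risk. (All our references are to the arXiv version of that paper.) The proof first shows that every point receives a label (Proposition~2). It then locates the first mistake (Lemma~1), compares neighbour counts (Lemma~2), shows by contradiction that the points deep inside each class precede that mistake (Lemma~3), and bounds the lower and upper limits of the accuracy separately. The only other argument we know of is its precursor in \citet{cfs17}, which follows the same plan under smoothness assumptions.

We replace this plan with a single induction: \emph{as long as a point deep inside a class is unlabelled, the algorithm takes another step, and that step agrees with the Bayes rule.} Progress and correctness are obtained together, and the later part of the run is never examined. The preliminary result that every point is labelled is therefore not needed, nor are the hypotheses H2 and H3 behind it. There is no first mistake to locate and no division into cases, and one inequality gives the limit.

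The local ingredients (overlapping balls, unanimous votes and the comparison of counts) are those of CFS; the gain comes from the induction that joins them. Comparing a greedy choice with a link that leaves the explored set is the classical argument for the algorithm of \citet{prim}. Connecting dense regions while keeping out of sparse ones is also the pattern in the analysis of cluster trees by \citet{cdkl}.

One correction is unavoidable. The proof in CFS uses that the $\delta$-interiors of the Bayes regions exhaust the probability as $\delta\to0$. This does not follow from their hypotheses, and the statement, read literally, is false without it. We prove that under their hypotheses the error rate is asymptotically within $\rho$ of the Bayes risk, where $\rho$ is the probability left outside the interiors. Their theorem, with the condition that its proof uses, is the case $\rho=0$.

Sections~\ref{notation} and~\ref{best} fix the notation and the goal, and Section~\ref{alg} describes the algorithm. The results are stated in Section~\ref{cons} and the hypotheses are discussed in Section~\ref{assump}. Appendix~A contains the whole proof of consistency, and Appendix~B the counterexample.

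\section{Notation and set-up}\label{notation}

We write $B(x,r)$ for the open Euclidean ball in $\mathbb{R}^d$, $\omega_d$ for the volume of $B(0,1)$, and $B(A,r)=\bigcup_{x\in A}B(x,r)$. Let $(X,Y)$ take values in $S\times\{0,1\}$, where $S\subset\mathbb{R}^d$ is the support of the law $P_X$ of $X$. Fix a version $\eta:S\to[0,1]$ of $\EE(Y\mid X=x)$. The Bayes regions are
\[
I_0=\{x\in S:\eta(x)<1/2\},\qquad I_1=\{x\in S:\eta(x)>1/2\}.
\]
For $\delta,h>0$ and $a=0,1$, their $\delta$-interiors and their common border are
\begin{gather*}
A_a^\delta=\{x:B(x,\delta)\subset I_a\},\qquad A^\delta=A_0^\delta\cup A_1^\delta,\\
B^h=\big(I_0\cap B(I_1,h)\big)\cup\big(I_1\cap B(I_0,h)\big).
\end{gather*}
As $\delta$ decreases to zero, $A_a^\delta$ increases to the interior of $I_a$, and we set
\begin{equation}\label{rho}
\rho=\lim_{\delta\to0}\PP(X\notin A^\delta)=\PP\big(X\notin \operatorname{int}(I_0)\cup \operatorname{int}(I_1)\big).
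\end{equation}

The training sample $\D^n=\{(X^1,Y^1),\dots,(X^n,Y^n)\}$ is a fixed realization of $n$ copies of $(X,Y)$, and $\X^n=\{X^1,\dots,X^n\}$. The pairs $(X_i,Y_i)$, $i\ge1$, are iid copies of $(X,Y)$, of which only $\X_l=\{X_1,\dots,X_l\}$ is observed. Given a bandwidth $h_l>0$, the neighbour count and the kernel density estimator are
\[
N_l(x)=\sum_{i=1}^l\II_{B(x,h_l)}(X_i),\qquad \hat f_l(x)=\frac{N_l(x)}{\omega_d\,l\,h_l^d}.
\]

\section{Theoretical best rule}\label{best}

The Bayes rule is $g^*(x)=\II_{\{\eta(x)\ge1/2\}}$, and its risk is $L^*=\PP(g^*(X)\ne Y)$. We call $g^*(x)$ the \emph{Bayes label} of $x$; it equals $a$ on $I_a$. A procedure that assigns labels $\tilde Y_1,\dots,\tilde Y_l$ to the points of $\X_l$ has error rate
\[
L_l=\frac1l\sum_{i=1}^l\II_{\{\tilde Y_i\ne Y_i\}}.
\]
Conditioning on $\X_l$ shows that $\EE L_l\ge L^*$, with equality for the Bayes labels. The procedure is \emph{consistent} if $\EE L_l\to L^*$ as $l\to\infty$, with $\D^n$ fixed.

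\section{Algorithm}\label{alg}

The algorithm of CFS maintains a set $\Z$ of labelled points and a set $\U$ of unlabelled ones.

\begin{description}
\item[Initialization.] Put $\Z=\X^n$, with the labels given in $\D^n$, and $\U=\X_l$.
\item[Step.] The \emph{candidates} are the points of $\U\cap B(\Z,h_l)$; if there are none, stop. For a candidate $u$, let $\hat\eta(u)$ be the average of the labels in $\Z\cap B(u,h_l)$, and call $\max\{\hat\eta(u),1-\hat\eta(u)\}$ its \emph{score}. Among the candidates of highest score, select a point $x$ that maximizes $N_l$. Give it the label $\II_{\{\hat\eta(x)\ge1/2\}}$, move it from $\U$ to $\Z$, and repeat.
\item[Output.] $\tilde Y_i$ is the label given to $X_i$. A point that is never reached counts as an error in $L_l$.
\end{description}

Remaining ties are resolved by any measurable rule based on the observed data. A second version of the algorithm labels all the tied points in the same step. Everything below applies to both versions.

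\section{Consistency of the algorithm}\label{cons}

We list the hypotheses of CFS with their original numbers, although H2--H4 will not be needed for consistency. Call a set $F$ \emph{coverable} if, with probability one, $F\subset B(\X_l\cap F,h_l/2)$ for all large $l$. Conditions involving $a$ are required for $a=0,1$.

\begin{itemize}
\item[H1.] $\PP(\eta(X)=1/2)=0$.
\item[H2.] $I_a$ is connected and $\PP(X\in I_a)>0$.
\item[H3.] $I_a$ is coverable.
\item[H4.] $\X^n$ meets $I_a$.
\item[H5.] For some $\delta_0>0$ and all $\delta<\delta_0$, the set $A_a^\delta$ is connected and coverable.
\item[H6.] (Valley condition.) $X$ has a density $f$. For some $\delta_1>0$ and all $\delta<\delta_1$ there is $\gamma(\delta)>0$ such that $f(u)-f(v)>\gamma(\delta)$ whenever $u\in A^\delta$, $v\in B^h$ and $h<\delta$.
\item[H7.] $\sup_{x\in S}|\hat f_l(x)-f(x)|\to0$ almost surely.
\item[H8.] $Y^i=g^*(X^i)$ for $i=1,\dots,n$, and $\X^n$ meets $A_a^{\delta_2}$ for some $\delta_2>0$.
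\end{itemize}

We also keep two conventions of CFS. The bandwidth $h_l$ tends to zero (see the paragraph after their H8). The training points lie in $I_0\cup I_1$, as H1 guarantees for almost every realization of $\D^n$ (see the proof of their Lemma~1).

All that we need to know about the algorithm is the following deterministic fact.

\begin{lemma}\label{lem}
Fix $l$ and write $h=h_l$. Suppose that $\X^n\cup\X_l\subset I_0\cup I_1$ and that the training points carry their Bayes labels. Let $C_0,C_1$ be connected sets, each containing a training point, such that
\begin{itemize}
\item[(a)] $C_a\subset B(\X_l\cap C_a,h/2)$ for $a=0,1$;
\item[(b)] $N_l(u)>N_l(v)$ for all $u\in C_0\cup C_1$ and $v\in B^h$.
\end{itemize}
Then the algorithm reaches every point of $\X_l\cap(C_0\cup C_1)$ and gives it its Bayes label.
\end{lemma}

Taking $C_a=A_a^\delta$ and applying the law of large numbers gives the main result.

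\begin{theorem}\label{thm}
Under H1 and H5--H8, the algorithm of Section~\ref{alg} satisfies
\begin{equation}\label{main}
\limsup_{l\to\infty}|L_l-L^*|\le\rho\qquad\text{a.s.}
\end{equation}
In particular, if $\rho=0$, then $L_l\to L^*$ almost surely and the algorithm is consistent.
\end{theorem}

\section{Some remarks regarding the assumptions}\label{assump}

\begin{itemize}
\item[1)] Under H1 and H6, the equality $\rho=0$ holds whenever $I_0$ and $I_1$ are open or have boundaries of Lebesgue measure zero. CFS use it at the end of the proof of their Theorem~1, where they derive it from $\PP(X\in I_a)>0$. The next result shows that it has to be assumed, whatever the method of proof.

\begin{proposition}\label{counter}
There are a distribution on $\mathbb{R}^2\times\{0,1\}$, a version of $\eta$, a training sample in $I_0\cup I_1$ and bandwidths $h_l\to0$ that satisfy H1--H8, and for which $L_l$ converges to $L^*$ neither almost surely nor in mean.
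\end{proposition}

\item[2)] If H2 and H3 are added to the hypotheses of Theorem~\ref{thm}, then almost surely every point is reached when $l$ is large. Indeed, the second paragraph of the proof of Lemma~\ref{lem} uses neither (b) nor the values of the labels. With $I_a$ in place of $C_a$, it produces a candidate as long as $\U$ meets $I_a$. This recovers Proposition~2 of CFS.

\item[3)] The proof of Lemma~\ref{lem} is the same for any number of sets $C_a$. It uses only one property of the vote: a unanimous neighbourhood has the highest possible score and passes on its label. Any weighted average of the labels in $\Z\cap B(u,h_l)$ may therefore serve as $\hat\eta(u)$.
\end{itemize}

\section{Concluding remarks}

The algorithm is consistent because of its tie-breaking rule. While points of the $\delta$-interiors remain unlabelled, connectedness keeps one of them available with a unanimous vote, and the valley makes it preferable to every point of the border. What the algorithm does afterwards affects only the points outside $A^\delta$, whose proportion is controlled by the law of large numbers.

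\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem}]
Suppose that every point of $\Z$ carries its Bayes label, as it does initially, and that $W=\U\cap C_a$ is non-empty for some $a$. We show that the algorithm takes another step and assigns only Bayes labels in it. Since each step shrinks the finite set $\U$, the lemma follows by induction.

By (a), the open sets $B(\Z,h/2)$ and $B(W,h/2)$ cover $C_a$. Both meet $C_a$, the first at a training point. As $C_a$ is connected, they intersect. Hence some $w\in W$ is a candidate, and the step takes place.

A candidate $u\notin B^h$ has all its labelled neighbours in its own Bayes region, so $\hat\eta(u)=g^*(u)$. By (b) we have $w\notin B^h$, so $w$ has the highest possible score, $1$. Any selected point $x$ therefore has $N_l(x)\ge N_l(w)$. By (b) again $x\notin B^h$, so $x$ receives the label $g^*(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
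Fix $\delta<\min\{\delta_0,\delta_1,\delta_2\}$. Almost surely, Lemma~\ref{lem} applies to $C_a=A_a^\delta$ for all large $l$. Indeed, H1, H5 and H8 give all its hypotheses except (b). Eventually $h_l<\delta$ and, by H7, $\sup_S|\hat f_l-f|<\gamma(\delta)/2$. Then H6 gives $\hat f_l(u)>\hat f_l(v)$ for $u\in A^\delta$ and $v\in B^{h_l}$, which is (b).

For such $l$ we have $\tilde Y_i=g^*(X_i)$ whenever $X_i\in A^\delta$, and so
\[
\Big|L_l-\frac1l\sum_{i=1}^l\II_{\{g^*(X_i)\ne Y_i\}}\Big|\le\frac1l\sum_{i=1}^l\II_{\{X_i\notin A^\delta\}}.
\]
By the strong law of large numbers, $\limsup_l|L_l-L^*|\le\PP(X\notin A^\delta)$ almost surely. Letting $\delta\to0$ along a sequence and using \eqref{rho} proves \eqref{main}. If $\rho=0$, bounded convergence gives $\EE L_l\to L^*$.
\end{proof}

\section*{Appendix B}

This appendix is not used in the proof of Theorem~\ref{thm}. As in item 5 of Section~8 of CFS, we build two models that the observed data cannot tell apart. Their decision boundaries lie in a region with no valley, which H6 overlooks because the Bayes regions have no interior points there.

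We need the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{dgl}. Let $P_l$ be the empirical measure of $\X_l$ and $F\subset\mathbb{R}^2$ a fixed Borel set. Discs $G$ have VC dimension $3$, so the sets $G\cap F$ pick out at most $(l+1)^3$ subsets of any $l$ points, and the inequality reads
\[
\PP\Big(\sup_G|P_l(G\cap F)-P_X(G\cap F)|>\varepsilon\Big)\le8(l+1)^3e^{-l\varepsilon^2/32}.
\]
By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{vc}
\sup_G|P_l(G\cap F)-P_X(G\cap F)|\le l^{-1/3}\quad\text{for all large }l.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{counter}]
Write $x'$ for the first coordinate of $x$. Let $S=[-5,5]^2$, $c_0=(-3,0)$, $c_1=(3,0)$ and $D_a=B(c_a,1)$. Let $X$ have the density
\[
f(x)=\kappa\Big(\min\{1,\operatorname{dist}(x,S^c)\}+\sum_{a=0,1}\max\{0,1-\|x-c_a\|\}\Big),
\]
where $\kappa$ is the normalizing constant. It is Lipschitz on $\mathbb{R}^2$ and has support $S$. Let $Q$ be the set of points of $S\setminus(D_0\cup D_1)$ with rational coordinates. For $t\in\{-1,1\}$, model $t$ has $Y=\II_{\{X'>t\}}$, so that $L^*=0$, and we choose the version
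\[
\eta(x)=1/2\ \text{ on }Q,\qquad \eta(x)=\II_{\{x'>t\}}\ \text{ on }S\setminus Q.
\]
In both models take $\D^n=\{(c_0,0),(c_1,1)\}$ and $h_l=l^{-1/10}$.

\emph{H1, H2, H4 and H8.} The set $Q$ is countable, which gives H1. Each $I_a$ is a convex planar set with non-empty interior from which countably many points have been removed. It is thus connected, and H2 holds. Since $Q$ is dense in $S\setminus(D_0\cup D_1)$, the interior of $I_a$ is $D_a$. For $\delta<1$, the set $A_a^\delta$ is then the closed disc with centre $c_a$ and radius $1-\delta$. This gives H4, H8 and the connectedness in H5.

\emph{H6.} Let $h<\delta<1$. On $B^h$ we have $|x'|<2$ and hence $f\le\kappa$, while $f\ge\kappa(1+\delta)$ on $A^\delta$. Take $\gamma(\delta)=\kappa\delta/2$.

\emph{H7.} The Lipschitz property and \eqref{vc} with $F=\mathbb{R}^2$ give, almost surely, $\sup|\hat f_l-f|=O(h_l+l^{-1/3}h_l^{-2})\to0$.

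\emph{H3 and H5.} Let $F$ be $I_a$, or $A_a^\delta$ with $\delta<1$. Its closure $\overline F$ is a rectangle or a disc in $S$, and $\overline F\setminus F$ is a null set. For large $l$ and every $x\in F$, the set $B(x,h_l/2)\cap\overline F$ contains a disc of radius $h_l/8$. On the concentric disc of radius $h_l/16$ we have $f\ge\kappa h_l/16$. Hence, for large $l$,
\[
\inf_{x\in F}P_X\big(B(x,h_l/2)\cap F\big)\ge\kappa\pi(h_l/16)^3>l^{-1/3}.
\]
By \eqref{vc}, eventually all the sets $B(x,h_l/2)\cap F$, $x\in F$, contain a sample point. So $F$ is coverable.

Both models therefore satisfy H1--H8. The algorithm receives the same input in both, so it returns the same output. A point with $|X_i'|<1$ has opposite true labels in the two models, and counts as an error in at least one. The two expected error rates thus add up to at least $\PP(|X'|<1)>0$ for every $l$. In one of the models $\EE L_l$ does not tend to $0=L^*$, and by bounded convergence $L_l$ does not tend to $0$ almost surely.
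\end{proof}

\end{document}
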